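# A Short Proof of Finite Convergence for Polyhedral Inverse Scale Space Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Möller and Burger showed that the inverse scale space flow for a proper convex polyhedral regularizer on $\mathbb R^n$ and a least squares fidelity, started at a consistent pair, has a piecewise constant solution that becomes stationary after finitely many steps. We give a short proof of this theorem in its full generality. A single lemma, which says that a step can only end where the current iterate is not optimal, yields both the positivity of the time steps and the strict decrease of the residual. The proof needs no Lagrange multipliers, no duality and no theory of monotone flows. We also recover the convergence rate and the characterization of the limit.

**Key words:** Inverse Scale Space, Polyhedral Functions, Finite Convergence, Bregman Distance, Ratio Test

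## 1 Introduction

Sparse recovery, anisotropic total variation and linearly constrained least squares all ask for a good fit $Au\approx f$ at which a convex polyhedral function $J$ is small. One way to compute such a fit is to follow the inverse scale space flow

$$\partial_t p(t)=A^T(f-Au(t)),\qquad p(t)\in\partial J(u(t)).\tag{1.1}$$

The main result of Möller and Burger [MB11] is that (1.1) can be solved exactly for every proper convex polyhedral $J$, every matrix $A$ and all data $f$. The only requirement is that $u(0)$ minimizes $\|Au-f\|$ subject to $p(0)\in\partial J(u)$. The solution $u(t)$ is piecewise constant, and its residual drops at each jump. After finitely many jumps it reaches a least squares solution in the domain of $J$, one with the smallest Bregman distance to the starting point. These are Theorems 2–5 and Proposition 2 of [MB11], and we prove all of them here.

Section 2 fixes the notation and compares our argument with earlier ones. Section 3 describes the subgradients of a polyhedral function by one identity. Section 4 contains the construction of the flow and its convergence. Section 5 treats the forward scale space flow, and shows by an example that a further claim made about it in [MB11] needs an additional hypothesis.

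## 2 Inverse Scale Space Flows

### 2.1 The flow and its subproblems

Let $A\in\mathbb R^{r\times n}$ and $f\in\mathbb R^r$, and let $J:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex with nonempty domain $\operatorname{dom}J=\{J<\infty\}$. For $u\in\operatorname{dom}J$ and any $p,w\in\mathbb R^n$ we write

$$E(u)=\tfrac12\|Au-f\|^2,\qquad D^p(w,u)=J(w)-J(u)-\langle p,w-u\rangle .$$

Thus $p\in\partial J(u)$ means that $D^p(\cdot,u)\ge0$, and in that case $D^p$ is the Bregman distance. The points with subgradient $p$ form the convex set

$$F(p)=\{u\mid p\in\partial J(u)\}=\arg\min_u\,\big(J(u)-\langle p,u\rangle\big).$$

We call $(p,u)$ *consistent* if $u$ minimizes $E$ on $F(p)$. This is the condition imposed on the starting point in [MB11, (4.3)].

The flow (1.1) was analyzed in [BGOX06] as the continuous limit of the Bregman iteration [OBGXY05]. The adaptive inverse scale space (aISS) method of [BMBO13, MB11] solves it by alternating two operations. It moves $p$ in the direction $-\nabla E(u)$ for as long as $p$ remains in $\partial J(u)$, and then it replaces $u$ by a minimizer of $E$ on $F(p)$. Two things have to be proved: every step has positive length, and there are only finitely many steps.

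### 2.2 Earlier proofs

In [MB11] the first fact follows from the multiplier conditions of the subproblem and a distinction of four cases. The second needs a variational characterization of the step and another case distinction. Absolutely one-homogeneous $J$ with $A$ the identity are treated again in [BGMEC16].

The other known approach goes through gradient flows. By duality, (1.1) can be rewritten as a subgradient flow (see [BP26]), whose velocity is minus the subgradient of least norm [Bré73]. Trajectories with finitely many pieces are obtained for maxima of affine functions in [HL93, Section VIII.3.4] and [STG18, Lemma 2], for basis pursuit in [TCDS21], for the lasso in [LD25], and for linear and quadratic programs in [LOD26]. This approach is brief if one quotes the existence and regularity theory of monotone flows. When the pieces are computed by hand, as in [LD25], one first shows that the trajectory is locally straight. One then uses uniqueness of the least norm subgradient to show that the speed drops at a breakpoint.

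Our ingredients are classical. The step length is the ratio test of linear programming. An index that correlates positively with the residual allows a strictly better fit, so no index set can recur. This is the termination argument of [LH74, Wol76] and of the least squares primal-dual method [BCGJ02], and index sets are also counted in [MB11].

The simplification has two sources. We center the generators of $J$ at the current iterate, which removes all case distinctions from the analysis of the flow. We also apply the termination argument to a hypothetical step of length zero, so that it proves existence as well.

## 3 Convex polyhedral functions

We use two textbook facts.

* A convex function is polyhedral if and only if it is finitely generated [Roc70, Corollary 19.1.2].
* A linear image of a polyhedron is a polyhedron, and hence closed [Roc70, Theorem 19.3].

By the first fact, a proper convex polyhedral $J$ has *generators* $(d_i,\alpha_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, such that for some $1\le l\le m$

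$$J(w)=\min\Big\{\sum_i\lambda_i\alpha_i\ \Big|\ \lambda\in\Lambda,\ \sum_i\lambda_id_i=w\Big\},\qquad \Lambda=\Big\{\lambda\in\mathbb R^m\ \Big|\ \lambda\ge0,\ \sum_{i\le l}\lambda_i=1\Big\}.\tag{3.1}$$

Here $\min\emptyset=\infty$. By the second fact the minimum is attained whenever it is finite. A representation without the sum constraint, written $l=0$ in [MB11], takes the form (3.1) after adding $(0,0)$ as first generator and setting $l=1$. Redundant generators are allowed.

Fix $u\in\operatorname{dom}J$. We center the generators at $u$ and define their *slacks* $\sigma_i$ by

$$(h_i,c_i)=\begin{cases}(d_i-u,\ \alpha_i-J(u))&\text{if } i\le l,\\ (d_i,\ \alpha_i)&\text{if } i>l,\end{cases}\qquad \sigma_i(p)=c_i-\langle p,h_i\rangle .$$

These quantities depend on $u$, which will always be clear from the context.

**Lemma 1.** *We have $p\in\partial J(u)$ if and only if $\sigma_i(p)\ge0$ for all $i$. In this case, with $I=\{i\mid\sigma_i(p)=0\}$,*

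$$F(p)=\Big\{\sum_i\lambda_id_i\ \Big|\ \lambda\in\Lambda,\ \lambda_i=0\text{ for }i\notin I\Big\},\tag{3.2}$$

*and $u+h_i\in F(p)$ for every $i\in I$.*

*Proof.* For $\lambda\in\Lambda$ we have $\sum\lambda_ih_i=\sum\lambda_id_i-u$ and $\sum\lambda_ic_i=\sum\lambda_i\alpha_i-J(u)$. So for every $p$, (3.1) can be written as

$$D^p(w,u)=\min\Big\{\sum_i\lambda_i\sigma_i(p)\ \Big|\ \lambda\in\Lambda,\ \sum_i\lambda_id_i=w\Big\}.\tag{3.3}$$

In particular,

$$D^p(u+h_i,u)\le\sigma_i(p).\tag{3.4}$$

To see this, take $\lambda=e_i$ if $i\le l$. If $i>l$, add $e_i$ to a minimizer in (3.3) for $w=u$, where the minimum is zero.

Nonnegative slacks give $D^p(\cdot,u)\ge0$ by (3.3), and the converse follows from (3.4). If $p\in\partial J(u)$, then $F(p)$ is the zero set of $D^p(\cdot,u)$. Hence (3.3) gives (3.2), and (3.4) gives the last claim. □

By (3.2), there are at most $2^m$ nonempty sets $F(p)$. Moreover, $E$ attains its minimum on each of them, because $AF(p)$ is a linear image of a polyhedron and so contains a point nearest to $f$.

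**Example 1.** The norm $\|u\|_1$ is generated by $(0,0)$ and the pairs $(\pm e_j,1)$, with $l=1$. The slacks are $\langle p,u\rangle-\|u\|_1$ and $1\mp p_j$. Lemma 1 thus gives the usual description of the $\ell^1$ subdifferential.

## 4 The flow for a polyhedral regularizer

### 4.1 Construction of the solution

For $p\in\partial J(u)$ and $v=-\nabla E(u)=A^T(f-Au)$, define the step length

$$\tau(p,u)=\min\Big\{\frac{\sigma_i(p)}{\langle v,h_i\rangle}\ \Big|\ \langle v,h_i\rangle>0\Big\}\in[0,\infty].\tag{4.1}$$

**Lemma 2.** *Let $p\in\partial J(u)$ and $\tau=\tau(p,u)$. Then $p+sv\in\partial J(u)$ for all finite $s\in[0,\tau]$. If $\tau<\infty$, then $u$ does not minimize $E$ on $F(p+\tau v)$.*

*Proof.* We have $\sigma_i(p+sv)=\sigma_i(p)-s\langle v,h_i\rangle$, so the first claim follows from Lemma 1. If $\tau<\infty$, let $i$ attain the minimum in (4.1). Then $\sigma_i(p+\tau v)=0$, and by Lemma 1 the convex set $F(p+\tau v)$ contains the segment from $u$ to $u+h_i$. The derivative of $E$ at $u$ along this segment is $-\langle v,h_i\rangle<0$. □

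**Theorem 1.** *Let $J$ be a proper convex polyhedral function with $m$ generators, let $(p_0,u_0)$ be consistent, and let $t_0=0$. For $k=0,1,\dots$ set*

$$v_k=A^T(f-Au_k),\qquad t_{k+1}=t_k+\tau(p_k,u_k),$$

*and, as long as $t_{k+1}<\infty$,*

$$p_{k+1}=p_k+(t_{k+1}-t_k)v_k,\qquad u_{k+1}\in\arg\min_{u\in F(p_{k+1})}E(u).$$

*These minimizers exist. However they are chosen, there is a $K<2^m$ such that*

$$0=t_0<t_1<\dots<t_K<t_{K+1}=\infty,\qquad E(u_0)>E(u_1)>\dots>E(u_K),$$

*and*

$$u(t)=u_k,\qquad p(t)=p_k+(t-t_k)v_k\qquad\text{for }t\in[t_k,t_{k+1})\tag{4.2}$$

*solves (1.1). That is, $p$ is continuous and (1.1) holds for every $t\ge0$, with the right derivative at the times $t_k$.*

*Proof.* Suppose that $(p_k,u_k)$ is consistent, and let $\tau=\tau(p_k,u_k)$.

If $\tau$ were zero, Lemma 2 would say that $u_k$ does not minimize $E$ on $F(p_k)$. Hence $t_{k+1}>t_k$.

If $\tau<\infty$, the same lemma says that $u_k$ lies in $F(p_{k+1})$ but does not minimize $E$ there. Hence a minimizer $u_{k+1}$ exists, $E(u_{k+1})<E(u_k)$, and $(p_{k+1},u_{k+1})$ is again consistent.

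The values $E(u_k)=\min_{F(p_k)}E$ are therefore distinct, and so are the sets $F(p_k)$. There are at most $2^m$ such sets, so $t_{K+1}=\infty$ for some $K<2^m$.

Finally, $p(t)\in\partial J(u(t))$ holds by Lemma 2. The continuity of $p$ and the differential equation hold by construction. □

**Remark 1.** The recursion is the aISS algorithm of [MB11]. If $p\in\partial J(u)$, then (3.2) shows that at least one slack with $i\le l$ vanishes. So the indices $i\le l$ with zero slack are those that minimize $\alpha_i-\langle p,d_i\rangle$, while the indices $i>l$ with zero slack are those with $\langle p,d_i\rangle=\alpha_i$. Thus $I$ is the set $I_1\cup I_2$ of [MB11], and (3.2) gives the least squares problem solved there. Since $\tau(p_k,u_k)>0$, the time $t_{k+1}$ is the first time at which a new index enters $I$.

### 4.2 Convergence

It remains to identify $u_K$. For this we use the standard decay of the Bregman distance along the flow, as in [OBGXY05, BGOX06, MB11].

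**Theorem 2.** *In the setting of Theorem 1, let $M$ be the set of minimizers of $E$ on $\operatorname{dom}J$.*

*(a) For all $w\in\operatorname{dom}J$ and $0\le k\le K$,*

$$E(u_k)\le E(w)+\frac{D^{p_0}(w,u_0)}{t_{k+1}},\tag{4.3}$$

*where the last term is zero for $k=K$. Moreover, $u_k\in M$ if and only if $t_{k+1}=\infty$.*

*(b) The point $u_K$ minimizes $D^{p_0}(\cdot,u_0)$ on $M$. If $p_0\in\operatorname{range}(A^T)$, it minimizes $J$ on $M$.*

*Proof.* (a) Let $\varphi(t)=D^{p(t)}(w,u(t))\ge0$. This function is continuous at each $t_j$ with $1\le j\le K$, because $u_{j-1}$ and $u_j$ both minimize $J-\langle p_j,\cdot\rangle$. On $(t_j,t_{j+1})$ with $j\le k$, the convexity of $E$ gives

$$\varphi'(t)=\langle\nabla E(u_j),w-u_j\rangle\le E(w)-E(u_j)\le E(w)-E(u_k).$$

Therefore $0\le\varphi(0)+t\,(E(w)-E(u_k))$ for $0<t<t_{k+1}$. Dividing by $t$ and letting $t\to t_{k+1}$ proves (4.3). In particular $u_K\in M$, while $E(u_k)>E(u_K)$ for $k<K$.

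(b) Let $w\in M$. Since $\operatorname{dom}J$ is convex and $\|\cdot-f\|^2$ is strictly convex, $Aw=Au_K$. Since $p_K-p_0\in\operatorname{range}(A^T)$, it follows that $\langle p_K-p_0,w-u_K\rangle=0$. Hence

$$D^{p_0}(w,u_0)-D^{p_0}(u_K,u_0)=J(w)-J(u_K)-\langle p_0,w-u_K\rangle=D^{p_K}(w,u_K)\ge0 .$$

If $p_0\in\operatorname{range}(A^T)$, then $\langle p_0,w-u_K\rangle=0$ as well, and so $J(w)\ge J(u_K)$. □

### 4.3 Other fidelity terms

Non-quadratic fidelities are left to future work in [MB11], and the $\ell^1$ case is sketched in [Bur15, Section 3.3]. The proof of Theorem 1 used only that $E$ is differentiable and that the subproblems have solutions. The proof of Theorem 2(a) used convexity in addition. The same proofs therefore give the following.

**Corollary 1.** *Let $J$ be proper convex polyhedral, and let $E:\mathbb R^n\to\mathbb R$ be any differentiable function that attains its minimum on every nonempty $F(p)$. Then Theorem 1 holds for the flow $\partial_tp=-\nabla E(u)$, $p\in\partial J(u)$, with $v_k=-\nabla E(u_k)$. If $E$ is convex, Theorem 2(a) holds too.*

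## 5 Scale Space Flows

As observed in [MB11], the forward flow

$$\partial_tu(t)=-p(t),\qquad p(t)\in\partial J(u(t)),\qquad u(0)=g,\tag{5.1}$$

is an inverse scale space flow for the conjugate $J^*$.

**Corollary 2.** *If $J$ is proper convex polyhedral and $\partial J(g)\ne\emptyset$, then (5.1) has a piecewise affine solution with finitely many pieces and strictly decreasing speeds. If $J$ is bounded below, this solution stops at a minimizer of $J$ in finite time.*

*Proof.* The function $J^*$ is proper convex polyhedral, and $p\in\partial J(u)$ is equivalent to $u\in\partial J^*(p)$ [Roc70, Theorems 19.2 and 23.5]. Apply Theorem 1 to $J^*$, with $A$ the identity, $f=0$, and the roles of $u$ and $p$ exchanged. The element of least norm in $\partial J(g)$ gives a consistent start. If $J$ is bounded below, then $0\in\operatorname{dom}J^*$, so the final value of $p$ is $0$ by Theorem 2(a). □

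Theorem 7 of [MB11] asserts in addition that $u(t)$ minimizes $\frac12\|u-g\|^2+tJ(u)$ whenever $J^*$ is the indicator function of a polytope. This is false in that generality. The equivalence is proved in [BGMEC16] under an extra assumption, called (MINSUB) there.

**Example 2.** Let $J(x,y)=\max\{|x|,|2x+y|\}$, so that $J^*$ is the indicator function of the convex hull of $\pm(1,0)$ and $\pm(2,1)$. For $g=(3,0)$, the solution of (5.1) is

$$u(t)=(3-2t,\,-t)\ \text{ on }[0,1],\qquad u(t)=(2-t,\,-1)\ \text{ on }[1,\tfrac53].$$

At $t=\frac32$ we have $\partial J(u(t))=\{(1,0)\}$, whereas $(g-u(t))/t=(\frac53,\frac23)$. So $u(\frac32)$ violates the optimality condition of the variational problem. The generator $(2,1)$ also leaves the active set after $t=1$, contrary to Theorem 6 of [MB11]. The results of Section 4 do not depend on either statement.

## 6 Conclusions

Once the generators are centered at the current iterate, the generator that ends a step of the aISS method supplies a feasible descent direction for the next subproblem. This explains both why a step from a consistent pair has positive length and why no subproblem occurs twice. The resulting bound of $2^m$ steps is only a count of index sets, and we make no claim that it is sharp.
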